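# Optimal Generalization Error Bounds for Dynamic Treatment Regimes: The Trade-off Between Approximation and Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization error bounds for dynamic treatment regimes combine an approximation error and an estimation error, both of which are amplified over the stages. For sparse linear models with $T$ stages, the bound of Oh, Qian and Cheung (2022) has a factor of order at least $(T-1)!$. We determine the best possible amplification. Let treatment probabilities be at least $1/S$, and let $\kappa$ bound the ratio of the supremum norm to the $L_2$ norm in the model for the optimal Q-functions. Up to polynomial factors, the optimal multipliers $M_1$ of the uniform approximation error and $M_2$ of the estimation error form the curve $\log M_1\cdot\log(M_2^2/M_1)=T\log S\log\kappa$. We attain this curve without a propensity model or a margin condition, and prove a matching finite sample lower bound. When only treatment effects are modeled and propensities are known, we find the corresponding curve asymptotically, including the constant in the exponent.

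*Key words and phrases.* A-learning, minimax lower bound, misspecification, oracle inequality, Q-learning.

## 1. Introduction

Patients with chronic diseases are treated repeatedly, and the best treatment changes with their condition. A dynamic treatment regime (DTR) specifies how each of $T$ decisions should depend on the history available at that time. In many studies both the number of decisions and the number of recorded variables are large.

A DTR can be estimated by maximizing a weighted estimate of its value (Zhao et al. (2015)), or by modeling conditional means, as in Q-learning (Murphy (2005)) and A-learning (Murphy (2003), Robins (2004)). Sparse versions of the second approach were studied by Qian and Murphy (2011) and Shi et al. (2018). Cheng, Chen and Wang (2026) allow a growing number of stages under linear models for a modified criterion.

Our starting point is Theorem 2 of Oh, Qian and Cheung (2022), hereafter OQC. It bounds the loss in value of $l_1$-penalized A-learning for any $T$ and allows misspecification. Its first inequality concerns a model for the Q-functions. Its second concerns a model for the treatment effects, with features centered by the true propensities.

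That theorem leaves two issues open. If treatment probabilities are at least $1/S$, its squared estimation error carries a factor of at least $(5S)^{T-1}\{(T-1)!\}^2$. Also, its oracle must lie near the population limit of the backward regressions. Its approximation error therefore includes whatever bias those regressions accumulate, and is not the distance from the truth to the model.

We resolve both issues. Let $\kappa$ bound the ratio of the supremum norm to the $L_2$ norm in the model. The design conditions of OQC supply such a bound. Suppose some sparse fit is uniformly within $\eta$ of the optimal Q-functions. For each $\gamma\ge0$ we construct a DTR whose loss in value is, up to polynomial factors and logarithms, at most

$$
e^{G-\gamma}\,\eta+\frac{e^{G}}{\sqrt n},\qquad G=\sqrt{\gamma^2+T\log S\log\kappa}.\tag{1.1}
$$

At $\gamma=0$ both multipliers are subexponential in $T$. Increasing $\gamma$ protects against misspecification and increases the estimation error. We prove that no procedure achieves a better trade-off. Under a margin condition with exponent $\alpha$, the upper and lower bounds are both raised to the power $1+\alpha$. Our estimators are of best-subset type and cost more to compute than the Lasso.

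Related work in offline reinforcement learning obtains bounds polynomial in $T$ from additional structure. Examples are sparse linear transitions (Hao et al. (2021)), strong conditions on transition densities (Xie and Jiang (2021)), and linear Q-functions for all policies (Tkachuk, Weisz and Szepesvári (2024), Zheng (2026)). Exponential lower bounds are known without treatment positivity along observed trajectories (Wang, Foster and Kakade (2021)) and for general function classes (Jia et al. (2024), Liu, Snyder and Wei (2026)). Kane et al. (2023) obtain running time $\exp\{\tilde O(\sqrt T)\}$ for deterministic systems with a simulator. Amplification of misspecification is studied by Amortila, Jiang and Szepesvári (2023) for discounted policy evaluation and by Du, Yang and Wang (2024) for online learning. To our knowledge, neither (1.1) nor its optimality was known.

Section 2 describes the estimator based on Q-functions, and Section 3 gives its upper bound and the lower bound. Section 4 treats A-learning. Section 5 concludes, and the Appendices contain the proofs.

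## 2. Q-learning with thresholded tests

We observe $n$ independent trajectories $(O_1,A_1,\dots,O_T,A_T,O_{T+1})$ with law $P$. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$. The treatment $A_t$ takes finitely many values and has propensity $p_t(a\mid h)$. The outcome $Y_t$ is a function of $H_{t+1}$.

We assume consistency and sequential ignorability, so the law $P_\pi$ under a regime $\pi$ is obtained from $P$ by replacing the treatment assignments. The value is $V(\pi)=E_\pi\sum_tY_t$, and $\pi^o$ maximizes it. With $Q^o_{T+1}=0$, put

$$
Q_t^o(H_t,A_t)=E\big[Y_t+\max_aQ^o_{t+1}(H_{t+1},a)\mid H_t,A_t\big],\qquad U_t^o=Q_t^o-E[Q_t^o\mid H_t].
$$

For a sequence $f=(f_1,\dots,f_T)$, let $\pi^f_t(h)$ maximize $f_t(h,\cdot)$, with a fixed rule for ties. Put

$$
\Delta_t^f=\max_af_t(H_t,a)-f_t(H_t,A_t),\qquad \Delta^o_t=\Delta_t^{Q^o}=\Delta_t^{U^o}.
$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $P$, and $\|\cdot\|_\infty$ is the supremum over histories and treatments. We write $\mathbb P_n$ for the sample mean and $\|g\|_n^2=\mathbb P_ng^2$.

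Let $\Phi_t(H_t,A_t)$ be a vector of at most $J$ bounded features, and fix a sparsity level $1\le s\le J$. We use two assumptions.

**(A1)** $|Y_t|\le1$ and $p_t(a\mid h)\ge1/S$ for all $t,h,a$, where $S\ge2$.

**(A2)** For some $\kappa\ge2$, $\|\Phi_t^{\mathsf T}\theta\|_\infty\le\kappa\|\Phi_t^{\mathsf T}\theta\|_2$ for all $t$ and all $\theta$ with at most $2s$ nonzero entries.

OQC assume features bounded by $u$ and Gram matrices with eigenvalues at least $\tau$. By the Cauchy–Schwarz inequality, this implies (A2) with $\kappa=\max\{2,u\sqrt{2s/\tau}\}$.

Fix $B\ge T$. The working model is $\mathcal F=\prod_t\mathcal F_t$, where

$$
\mathcal F_t=\{\Phi_t^{\mathsf T}\theta:\ \|\theta\|_0\le s,\ \|\Phi_t^{\mathsf T}\theta\|_\infty\le B\}.
$$

The volume bound for balls of dimension at most $s$ gives a $1/n$-net $\mathcal N_t\subset\mathcal F_t$, in supremum norm, with at most $N=(3JBn)^s$ elements. Put $\mathcal N=\prod_t\mathcal N_t$. For $\delta\in(0,1)$, put

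$$
v=5\log N+\log(6T/\delta),\qquad\lambda=B\sqrt{v/n}.
$$

Given a tuning parameter $\gamma\ge0$, the procedure has three steps.

1. For $f\in\mathcal N$, with $f_{T+1}=0$, form the residuals
$$D_t^f=Y_t+\max_af_{t+1}(H_{t+1},a)-f_t(H_t,A_t).$$
2. Let $\mathcal W_t$ consist of the functions $\operatorname{sign}(g)(|g|-c)_+$, where $g$ is a difference of two elements of $\mathcal N_t$ and $c\in n^{-1}\mathbb Z\cap[0,2B]$.
3. Return $\hat\pi=\pi^{\hat Q}$, where
$$
\hat Q\in\arg\min_{f\in\mathcal N}\ \max_t\max_{w\in\mathcal W_t}\frac{|\mathbb P_n(wD_t^f)|}{\|w\|_n+e^\gamma\,\mathbb P_n|w|+\lambda}.\tag{2.1}
$$

The procedure does not use the propensities, $S$ or $\kappa$. Each term in (2.1) involves only $(f_t,f_{t+1})$. Given the nets, dynamic programming therefore finds the minimum with $O(TnN^5)$ function evaluations, which is polynomial for fixed $s$.

Building tests from pairs of candidates is an idea of Xie and Jiang (2021), and normalized tests of Bellman residuals appear in Zanette and Wainwright (2022). Thresholding serves to split an error into a uniformly small part and a part that is small in $L_2$, as in the interpolation of operators (Bennett and Sharpley (1988)). One backward step does not amplify the first part, and multiplies the second by at most $\sqrt S$.

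## 3. Generalization error bounds for Q-learning

For $c\ge0$ write $[g]_c=\|(|g|-c)_+\|_2$. We call $f$ an *$(\eta,\zeta)$-approximation* of $Q^o$ if

$$[f_t-Q_t^o]_\eta\le\zeta\quad\text{for all }t,$$

and similarly for $U^o$. The case $\zeta=0$ is uniform approximation. The case $\eta=0$ is the $L_2$ approximation used by OQC.

### 3.1. From Q-functions to value

Let $\operatorname{gap}_t(h)$ be the smallest positive value of $\max_{a'}Q_t^o(h,a')-Q_t^o(h,a)$ over $a$, or $\infty$ if there is none. Consider the margin condition

$$
P_\pi\{\operatorname{gap}_t(H_t)\le x\}\le C_tx^\alpha\quad\text{for all }x>0,\ t\text{ and }\pi,\tag{3.1}
$$

where $C_t>0$ and $\alpha\ge0$. It always holds with $\alpha=0$ and $C_t=1$. The margin condition of OQC, stated under $P$ with constant $C$, implies (3.1) with $C_t=S^{t-1}C$.

The following is a routine combination of known comparison inequalities; see Audibert and Tsybakov (2007), Hu, Kallus and Uehara (2021) and Theorem 1 of OQC.

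**Theorem 1.** *Assume (A1) and (3.1). If $[f_t-Q_t^o]_\eta\le\zeta_t$ for every $t$, or the same holds with $U_t^o$, then*

$$
V(\pi^o)-V(\pi^f)\le\sum_{t=1}^T\Big\{C_t(4\eta)^{1+\alpha}+2C_t^{1/(2+\alpha)}(16S^t\zeta_t^2)^{(1+\alpha)/(2+\alpha)}\Big\}.
$$

### 3.2. Performance of the estimated regime

For $\rho>1$ define

$$G_\rho(\gamma)=\sqrt{\gamma^2+T\log S\log\rho}.$$

Throughout, $K=10^4$. We have not optimized this constant.

**Theorem 2.** *Assume (A1) and (A2), and let $G=G_\kappa(\gamma)$. With probability at least $1-\delta$, the following holds simultaneously for all $\eta,\zeta\ge0$ and all $(\eta,\zeta)$-approximations $f\in\mathcal F$ of $Q^o$:*

$$
\max_t\|\hat Q_t-f_t\|_\infty\le\mathcal E:=K\kappa^2T\big\{e^{G-\gamma}\eta+e^G(\sqrt S\,\zeta+\lambda)\big\}.\tag{3.2}
$$

*Consequently, under (3.1),*

$$
V(\pi^o)-V(\hat\pi)\le\sum_{t=1}^T\Big\{C_t(8\mathcal E)^{1+\alpha}+2C_t^{1/(2+\alpha)}(16S^t\zeta^2)^{(1+\alpha)/(2+\alpha)}\Big\}.\tag{3.3}
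$$

*If $\gamma=\eta=0$, then on the same event, and without (A2),*

$$
\|\hat Q_t-Q_t^o\|_2\le KS^{(T-t)/2}(\sqrt S\,\zeta+\lambda).\tag{3.4}
$$

**Remarks.**

1. With $\gamma=0$, the factorial in the squared estimation error of OQC is replaced by $\exp\{2\sqrt{T\log S\log\kappa}\}$ times a polynomial. The oracle ranges over the whole sparse model. The last term of (3.3) is the term that Theorem 1 charges to the oracle's own regime $\pi^f$.

2. Inserting (3.4) into Theorem 1 gives, for fixed $T$, $S$ and $B$, the rate $\{\zeta^2+s\log(Jn/\delta)/n\}^{(1+\alpha)/(2+\alpha)}$. This is the rate of OQC, without their eigenvalue condition or their restriction $s\lesssim\sqrt{n/\log(Jn)}$. The constants in the approximation terms are not comparable: theirs is smaller, but it multiplies the error of a restricted oracle.

3. Bounded outcomes are a convenience. If $E(e^{|Y_t|}\mid H_t,A_t)\le C$, clipping $Y_t$ at $\pm\log n$ changes its conditional mean by at most $C/n$. It therefore changes $Q_t^o$ by at most $CT/n$. This amount can be added to $\eta$, and rescaling costs a factor $\log n$.

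### 3.3. A matching lower bound

**Theorem 3.** *Let $T,S,\kappa\ge2$ and $\alpha,\eta\ge0$, with $n\eta^2<S^{T-1}$. Put $\gamma=\log\max\{1,\sqrt n\,\eta\}$. There are two laws, with common propensities and common features with $s=J=2$, that have the following properties.*

*Both satisfy (A1), (A2) and (3.1) with $C_t=4^\alpha$. Under both, $Q^o$ has an $(\eta,0)$-approximation in $\mathcal F$. For every estimated regime $\tilde\pi$, under one of the two laws and with probability at least $1/3$,*

$$
V(\pi^o)-V(\tilde\pi)\ge\frac12\left[\frac1{16}\min\left\{1,\frac{e^{G_\kappa(\gamma)}}{\kappa^2\sqrt{STn}}\right\}\right]^{1+\alpha}.
$$

For this $\gamma$ we have $e^{-\gamma}\eta\le n^{-1/2}$. Take $B=T$ in Theorem 2. Then, in the range of Theorem 3, the minimax loss in value at confidence level $3/4$ is

$$
\left[\min\left\{1,\ \frac1{\sqrt n}\exp\sqrt{\log_+^2(\sqrt n\,\eta)+T\log S\log\kappa}\right\}\right]^{1+\alpha},
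$$

up to a factor polynomial in $T,S,\kappa,s$ and $\log(Jn)$, for fixed $\alpha$. Knowing the propensities does not improve this rate. The next statement covers procedures that are not told $\eta$.

**Corollary 1.** *Let $M_1,M_2>0$ satisfy $1\le M_2/M_1<S^{(T-1)/2}$, and let $\sqrt n>64M_2$. Suppose a procedure guarantees*

$$V(\pi^o)-V(\tilde\pi)\le M_1\eta+M_2/\sqrt n$$

*with probability greater than $2/3$ whenever (A1) and (A2) hold with $s=J=2$ and $Q^o$ has an $(\eta,0)$-approximation in $\mathcal F$. Then, with $K_0=64\kappa^2\sqrt{ST}$,*

$$
\log(K_0M_1)\,\log(K_0M_2^2/M_1)\ge T\log S\log\kappa.
$$

*Proof.* Apply Theorem 3 with $\alpha=0$ and $\eta=M_2/(M_1\sqrt n)$, so that $\gamma=\log(M_2/M_1)$. Since $2M_2/\sqrt n<1/32$, it gives $\log(K_0M_2)\ge G_\kappa(\gamma)$. Square both sides and subtract $\gamma^2$. ∎

The multipliers $M_1=e^{G-\gamma}$ and $M_2=e^G$ in (3.2) satisfy $\log M_1\log(M_2^2/M_1)=T\log S\log\kappa$. Hence varying $\gamma$ traces the optimal curve. For example, with $S$ and $\kappa$ fixed, an approximation multiplier polynomial in $T$ forces an estimation multiplier $\exp\{\Omega(T/\log T)\}$.

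## 4. A-learning with known propensities

We now turn to the second inequality of OQC. Suppose the propensities are known and $E[\Phi_t\mid H_t=h]=0$ for every $h$. We use $\mathcal F$ as a model for $U^o$ and leave the main effects unrestricted. Put $\lambda_1=\sqrt T\lambda$ and $b_k=e^\gamma+S^{k/2}$.

1. For $f\in\mathcal N$, form $R^f=\sum_t(Y_t+\Delta_t^f)$.
2. For $f,f'\in\mathcal N$, $t\le T$ and $0\le k\le T-t$, let $g=f-f'$ and form the test
$$
w=g_t(H_t,A_t)\prod_{r=t+1}^{t+k}\frac{1\{A_r=\pi_r(H_r)\}}{p_r(A_r\mid H_r)},\qquad
\pi=\begin{cases}\pi^f,&g_t(H_t,A_t)>0,\\ \pi^{f'},&\text{otherwise.}\end{cases}\tag{4.1}
$$
3. Return $\pi^{\hat U}$, where
$$
\hat U\in\arg\min_{f''\in\mathcal N}\ \max_{f,f',t,k}\frac{|\mathbb P_n(wR^{f''})|}{b_k(\|g_t\|_n+b_k\lambda_1)}.
$$

Multistep importance weights are standard in policy evaluation (Precup, Sutton and Singh (2000), Lim and Lee (2025)). The choice of regime by sign in (4.1) lets us use them for optimization without a margin condition.

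Put $z=15\kappa(\gamma+\sqrt T)$ and $\rho=2z\log z$.

**Theorem 4.** *Assume (A1) and (A2), and let $G=G_\rho(\gamma)$. With probability at least $1-\delta$, simultaneously for all $(\eta,\zeta)$-approximations $f\in\mathcal F$ of $U^o$,*

$$
\max_t\|\hat U_t-f_t\|_\infty\le K\kappa\rho T\big\{e^{G-\gamma}\eta+e^G(\sqrt S\,\zeta+\lambda_1)\big\}.
$$

*Under (3.1), the bound (3.3) holds for $\pi^{\hat U}$ with this right-hand side in place of $\mathcal E$.*

The replacement of $\kappa$ by $\rho$ in the exponent is necessary.

**Theorem 5.** *Fix $S\ge2$, $\alpha\ge0$ and $c\in(0,1)$. Let $T\to\infty$, with $n,\eta,\kappa$ depending on $T$. Suppose $\kappa\ge4\sqrt S$, $\log\kappa=o(T)$ and $\gamma:=\log\max\{1,\sqrt n\,\eta\}=o(T)$. For all large $T$, the conclusion of Theorem 3 holds with centered features, with $U^o$ in place of $Q^o$, and with the lower bound*

$$
\frac12\left[\frac18\min\left\{1,\frac1{\sqrt n}\exp\sqrt{\gamma^2+c^2T\log S\log\rho}\right\}\right]^{1+\alpha}.
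$$

Since $c$ can be arbitrarily close to one, the coefficient of $T\log S\log\rho$ in Theorem 4 is sharp.

## 5. Conclusion

We have found the optimal dependence on the number of stages in both settings of OQC's main theorem. For Q-functions the bounds match up to polynomial factors. For treatment effects they match in the leading constant of the exponent. In both settings, a smaller multiplier on the approximation error requires a larger one on the estimation error.

The gains concern long horizons, and the constants are not intended for two-stage trials. Both estimators take $s$ as an input. The first takes time exponential in $s$, and the second takes time exponential in $sT$. We do not know whether a convex procedure attains the same curves.

## Appendix A: Preliminaries and proof of Theorem 1

By (A1), for every function $g$ of $(H_t,A_t)$,

$$
E\big(\max_a|g(H_t,a)|-c\big)_+^2\le S[g]_c^2.\tag{A.1}
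$$

Telescoping gives

$$
R^o:=\sum_t(Y_t+\Delta_t^o)=\max_aQ_1^o(H_1,a)+\sum_tD_t^{Q^o}.\tag{A.2}
$$

Here $D_t^{Q^o}$ has conditional mean zero given $(H_t,A_t)$, under every regime. Hence $V(\pi^o)-V(\pi)=\sum_tE_\pi\Delta_t^o$, as in Murphy (2005).

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 2.10). If $|Z|\le b$, then with probability at least $1-2e^{-v}$,

$$
|\mathbb P_nZ-EZ|\le\sqrt{2vEZ^2/n}+bv/(3n).\tag{A.3}
$$

For $0\le Z\le b$, the right side is at most $EZ/2+4bv/(3n)$. In that case,

$$
EZ\le2\mathbb P_nZ+3bv/n,\qquad\mathbb P_nZ\le2EZ+3bv/n.\tag{A.4}
$$

**Proof of Theorem 1.** Let $\pi=\pi^f$ and $d=(\max_a|f_t-Q_t^o|(H_t,a)-\eta)_+$. The likelihood ratio of $H_t$ under $\pi$ is at most $S^{t-1}$, so $E_\pi d^2\le S^t\zeta_t^2$ by (A.1).

Under $\pi$ we have $\Delta_t^o\le2\eta+2d$. If $x\ge4\eta$ and $\Delta_t^o>x$, it follows that $\Delta_t^o\le4d$. If $0<\Delta_t^o\le x$, then $\operatorname{gap}_t\le x$. Thus, for positive $x\ge4\eta$,

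$$E_\pi\Delta_t^o\le C_tx^{1+\alpha}+16S^t\zeta_t^2/x.$$

Let $x$ decrease to $\max\{4\eta,(16S^t\zeta_t^2/C_t)^{1/(2+\alpha)}\}$ and sum over $t$. The argument for $U^o$ is identical. ∎

The next lemma supplies the partition of the stages used in Theorems 2, 3 and 4.

**Lemma 1.** *Let $\rho>1$, $\gamma\ge0$, $L=\log\rho$ and $G=G_\rho(\gamma)$. Starting from stage $T$ and moving backward, cut the stages into blocks of lengths*

$$\ell_j=1+\lfloor2\{\gamma+(j-1)L\}/\log S\rfloor,\qquad j=1,\dots,m,$$

*shortening the last block if necessary so that it begins at stage 1. Then*

*(i) $S^{(\ell_j-1)/2}\le e^\gamma\rho^{j-1}$ for all $j$, and $S^{\ell_j/2}\ge e^\gamma\rho^{j-1}$ for $j<m$;*

*(ii) $e^G/(\rho\sqrt S)\le e^\gamma\rho^{m-1}\le\rho e^G$.*

*Proof.* Part (i) is immediate, as is the upper bound in (ii) when $m=1$. If $m\ge2$, summing the first $m-1$ lengths gives

$$T\log S\ge2(m-2)\gamma+(m-2)^2L.$$

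Hence $G\ge\gamma+(m-2)L$, which is the upper bound.

Summing all $m$ lengths gives $T\log S\le m\log S+2m\gamma+m^2L$. Hence

$$G^2\le(\gamma+mL)^2+mL\log S\le(\gamma+mL+\tfrac12\log S)^2,$$

which is the lower bound. ∎

## Appendix B: Proof of Theorem 2

If $e^{2\gamma}v>n$, then $e^\gamma\lambda>B$, and (3.2) and (3.4) are trivial. We therefore assume $e^{2\gamma}v\le n$.

**Step 1: concentration.** Let $\nu(w)=\|w\|_2+e^\gamma\|w\|_1+\lambda$, and let $\nu_n(w)$ be the denominator in (2.1). We have $|\mathcal W_t|\le N^3$, $|w|\le2B$ and $|D_t^f|\le3B$.

Apply (A.3) to all the variables $wD_t^f$, $w^2$ and $|w|$. There are at most $3TN^5$ of them. With probability at least $1-\delta$, for all $t$, $w\in\mathcal W_t$ and $f\in\mathcal N$,

$$
|(\mathbb P_n-E)(wD_t^f)|\le5\lambda\nu(w),\qquad\nu(w)/11\le\nu_n(w)\le11\nu(w).\tag{B.1}
$$

For the second assertion, (A.4) contributes additive terms $\sqrt{12}\lambda$ from the $L_2$ norm and $6e^\gamma Bv/n\le6\lambda$ from the $L_1$ norm. The rest of the proof is deterministic on this event.

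**Step 2: population residuals.** Take any sequences $f,f'$ and put $g=f-f'$. Then

$$D_t^{f'}-D_t^f=g_t-\big(\max_af_{t+1}-\max_af'_{t+1}\big).$$

By (A.1) and the Cauchy–Schwarz inequality, for every $c\ge0$,

$$
\big|E[w(D_t^{f'}-D_t^f)]-E[wg_t]\big|\le c\|w\|_1+\sqrt S\,\|w\|_2[g_{t+1}]_c.\tag{B.2}
$$

Now let $f$ be as in the theorem. Choose $f^*\in\mathcal N$ within $1/n$ of $f$, and put

$$\varepsilon=e^{-\gamma}\eta+\sqrt S\,\zeta+\lambda.$$

The sequence $f^*$ is an $(\eta+1/n,\zeta)$-approximation of $Q^o$, and $E[wD_t^{Q^o}]=0$. So (B.2) gives

$$
|E[wD_t^{f^*}]|\le2(\eta+1/n)\|w\|_1+2\sqrt S\,\zeta\|w\|_2\le2\varepsilon\nu(w).
$$

By (B.1), the criterion (2.1) is at most $77\varepsilon$ at $f^*$, and hence also at $\hat Q$. A second use of (B.1) gives $|E[wD_t^{\hat Q}]|\le852\varepsilon\nu(w)$. With $\xi=854\varepsilon$, we obtain

$$
|E[w(D_t^{f^*}-D_t^{\hat Q})]|\le\xi\nu(w)\quad\text{for all }t\text{ and }w\in\mathcal W_t.\tag{B.3}
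$$

**Step 3: one backward step.** From now on $g=\hat Q-f^*$ and $g_{T+1}=0$. We claim that, for all $c\ge0$,

$$
[g_t]_{c+2e^\gamma\xi}\le\sqrt S\,[g_{t+1}]_c+2\xi.\tag{B.4}
$$

Since $e^\gamma\xi\ge1/n$, there is $c'\in n^{-1}\mathbb Z$ between $c+e^\gamma\xi$ and $c+2e^\gamma\xi$. It suffices to bound $x=[g_t]_{c'}$.

If $c'>2B$, then $x=0$. Otherwise $w=\operatorname{sign}(g_t)(|g_t|-c')_+$ belongs to $\mathcal W_t$. It satisfies $\|w\|_2=x$ and $E[wg_t]=x^2+c'\|w\|_1$. By (B.2) and (B.3),

$$
x^2+c'\|w\|_1\le c\|w\|_1+x\sqrt S\,[g_{t+1}]_c+\xi\big(x+e^\gamma\|w\|_1+\lambda\big).
$$

Because $c'\ge c+e^\gamma\xi$, the terms in $\|w\|_1$ can be dropped. Because $\lambda\le\xi$, this leaves

$$x^2\le x\big(\sqrt S\,[g_{t+1}]_c+\xi\big)+\xi^2,$$

which implies (B.4).

**Step 4: iteration.** Let $1\le\ell\le T-t+1$. Start from $c=\|g_{t+\ell}\|_\infty$, at which $[g_{t+\ell}]_c=0$, and apply (B.4) $\ell$ times. Use $\|g_t\|_2\le c'+[g_t]_{c'}$ at the final threshold $c'$, and $2\sum_{i<\ell}S^{i/2}\le7S^{(\ell-1)/2}$. The result is

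$$
\|g_t\|_2\le\|g_{t+\ell}\|_\infty+2\ell e^\gamma\xi+7S^{(\ell-1)/2}\xi.\tag{B.5}
$$

When $\gamma=\eta=0$, take $\ell=T-t+1$ and use $2\ell\le3S^{(\ell-1)/2}$. This gives $\|g_t\|_2\le10S^{(T-t)/2}\xi$. Adding $\|f_t^*-Q_t^o\|_2\le\varepsilon$ proves (3.4).

For (3.2), take the blocks of Lemma 1 with $\rho=\kappa$. Let $x_j$ be the maximum of $\|g_t\|_2$ over block $j$, and set $x_0=0$. For $t$ in block $j$, apply (B.5) with $t+\ell$ the first stage after that block. By (A2) and Lemma 1(i),

$$x_j\le\kappa x_{j-1}+9\ell_j\xi e^\gamma\kappa^{j-1}.$$

Since $\sum_j\ell_j=T$, Lemma 1(ii) gives

$$x_j\le9T\xi e^\gamma\kappa^{j-1}\le9T\xi\kappa e^G.$$

Using (A2) once more, $\|\hat Q_t-f_t\|_\infty\le9T\xi\kappa^2e^G+1/n\le\mathcal E$. This proves (3.2).

Finally, $\eta\le\mathcal E$, so (3.2) makes $\hat Q$ a $(2\mathcal E,\zeta)$-approximation of $Q^o$. Theorem 1 gives (3.3). ∎

## Appendix C: Proof of Theorem 4

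The product in (4.1) is the likelihood ratio of a regime $\mu$ that follows the propensities except at stages $t+1,\dots,t+k$. It is at most $S^k$. Therefore

$$
E[wZ]=E_\mu[g_tZ],\qquad E_\mu g_t^2=\|g_t\|_2^2,\qquad E_\mu[g_t\mid H_t]=0,\qquad Ew^2\le S^k\|g_t\|_2^2.
$$

**Lemma 2.** *The test (4.1) satisfies $E[wR^o]=0$ and*

$$
E[w(R^{f'}-R^f)]\ge\|g_t\|_2^2-\|g_t\|_2\sum_{r>t+k}\|g_r\|_\infty.
$$

*Proof.* By (A.2), $E_\mu[R^o\mid H_t,A_t]$ is a function of $H_t$. This proves the first assertion.

For the second, put $d_r=\Delta_r^{f'}-\Delta_r^f$ and consider $E_\mu[g_td_r]$ in four cases.

- If $r<t$, then $d_r$ is a function of $H_t$, and the term is zero.
- If $r=t$, then $d_t-g_t$ is a function of $H_t$, and the term is $\|g_t\|_2^2$.
- Let $t<r\le t+k$. Under $\mu$, we have $\Delta_r^f=0$ when $g_t>0$, and $\Delta_r^{f'}=0$ otherwise. Hence $g_td_r\ge0$.
- If $r>t+k$, centering gives $E_\mu[d_r\mid H_r]=\max_af_r'-\max_af_r$. This is at most $\|g_r\|_\infty$ in absolute value.

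Summing over $r$ completes the proof. ∎

Let $\nu(w)=b_k(\|g_t\|_2+b_k\lambda_1)$, and let $\nu_n(w)$ be its version with $\|g_t\|_n$. We have $|R^{f''}|\le3TB$ and $|w|\le2BS^k$.

Apply (A.3), with $Tv$ in place of $v$, to all the variables $wR^{f''}$ and $g_t^2$. There are at most $2T^2N^{3T}$ of them. With probability at least $1-\delta$, uniformly over tests and $f''\in\mathcal N$,

$$
|(\mathbb P_n-E)(wR^{f''})|\le5T\lambda_1\nu(w),\qquad\nu(w)/3\le\nu_n(w)\le3\nu(w).\tag{C.1}
$$

Let $f^*\in\mathcal N$ be within $1/n$ of the approximation in the theorem, and put $\varepsilon=e^{-\gamma}\eta+\sqrt S\zeta+\lambda_1$. We have $|\Delta_r^{f^*}-\Delta_r^o|\le2\max_a|f_r^*-U_r^o|$. By (A.1), its $L_2(P_\mu)$ norm is at most

$$2\big(\eta+1/n+S^{(k+1)/2}\zeta\big)\le2b_k\varepsilon.$$

Since $E[wR^o]=0$, it follows that $|E[wR^{f^*}]|\le2T\varepsilon\nu(w)$. By (C.1), the criterion is at most $21T\varepsilon$ at $f^*$, and hence at $\hat U$. Using (C.1) again,

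$$|E[w(R^{f^*}-R^{\hat U})]|\le\xi\nu(w),\qquad\xi=70T\varepsilon.$$

Apply Lemma 2 to the pair $(\hat U,f^*)$, and write $x_t=\|\hat U_t-f_t^*\|_2$. By (A2) and $\lambda_1\le\xi$,

$$x_t^2\le x_t\Big(\kappa\sum_{r>t+k}x_r+\xi b_k\Big)+\xi^2b_k^2.$$

Therefore

$$
x_t\le\kappa\sum_{r>t+k}x_r+2\xi b_k.\tag{C.2}
$$

Take the blocks of Lemma 1 with $\rho=2z\log z$, so that $1\le L\le2\log z$. That lemma gives

$$\ell_j\le1+2(G+L)/\log S\le7(\gamma+\sqrt T)L.$$

Hence $1+2\kappa\ell_j\le zL\le\rho$.

We show by induction on $j$ that $x_t\le8\xi e^\gamma\rho^{j-1}$ on block $j$. In (C.2), let $t+k$ be the last stage of the block. The second term is at most $4\xi e^\gamma\rho^{j-1}$ by Lemma 1(i). The first is at most

$$8\xi e^\gamma\sum_{i<j}\kappa\ell_i\rho^{i-1}\le4\xi e^\gamma(\rho-1)\sum_{i<j}\rho^{i-1}\le4\xi e^\gamma\rho^{j-1}.$$

This completes the induction. Lemma 1(ii) and (A2) now give $\|\hat U_t-f_t\|_\infty\le8\kappa\rho\xi e^G+1/n$, which implies the stated bound. Theorem 1 gives the bound on value. ∎

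## Appendix D: Proofs of the lower bounds

The geometric shrinking of the signal in both constructions follows an idea of Wang, Foster and Kakade (2021). Under positivity every history can be reached, so here each shrinking step takes a block of stages.

### D.1. A common design

The two laws are indexed by $\omega=\pm1$. Let $0<\epsilon\le1/8$. The baseline variable $O_1\in\{-1,0,1\}$ is symmetric, with $P(O_1=0)=\epsilon^\alpha/2$. Treatments are independent of the past. The first is uniform on $\{-1,1\}$. For $t\ge2$, we have $A_t\in\{0,1\}$ with $P(A_t=0)=1/S$, and $O_t$ contains an independent uniform sign $\sigma_t$. Put

$$Y_1=O_1A_1/2,\qquad Y_t=(Z_t-A_t)/2\quad(t\ge2).$$

Here $Z_t\in\{-1,1\}$ is recorded in $O_{t+1}$ and has conditional mean $\omega\mu_t$ given $(H_t,A_t)$. The function $\mu_t$ depends only on the treatments and the signs $\sigma_r$ up to stage $t$, and $|\mu_t|\le1/8$. Assumption (A1) holds.

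**Lemma 3.** *Suppose that $n\sum_{t\ge2}E\mu_t^2\le1/32$, that $\operatorname{gap}_t\ge1/4$ for $t\ge2$, and that $Q_1^o=A_1(O_1+\omega\epsilon)/2$. Then (3.1) holds with $C_t=4^\alpha$. Moreover, under one of the two laws, any estimated regime loses at least $\epsilon^{1+\alpha}/2$ in value with probability at least $1/3$.*

*Proof.* The only gap below $1/4$ is the gap $\epsilon$ at $O_1=0$. This gives (3.1).

The Kullback–Leibler divergence between signs with means $\mu$ and $-\mu$ is at most $4\mu^2/(1-\mu^2)\le5\mu^2$. By the chain rule, the divergence between the two samples is at most $5/32$. By Pinsker's inequality, their total variation distance is below $1/3$.

Hence, under one of the laws, $\tilde\pi_1(0)\ne\omega$ with probability at least $1/3$. This error costs at least $\epsilon P(O_1=0)$. ∎

For two orthogonal features, the Cauchy–Schwarz inequality shows that (A2) holds if

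$$
\phi_1^2/E\phi_1^2+\phi_2^2/E\phi_2^2\le\kappa^2\quad\text{everywhere}.\tag{D.1}
$$

At stage 1 we use the centered orthogonal features $A_1$ and $O_1A_1$. They represent $Q_1^o=U_1^o$ exactly, and the left side of (D.1) is at most 3.

### D.2. Proof of Theorem 3

Take the blocks of Lemma 1 with $\rho=\kappa$. Since $e^{2\gamma}<S^{T-1}$, we have $m\ge2$. Move all stages of block $m$, except stage 1, into block $m-1$. Stages $2,\dots,T$ are now covered by blocks $j=1,\dots,m-1$, whose lengths satisfy $S^{\ell_j/2}\ge e^\gamma\kappa^{j-1}$. Put

$$
r_{m-1}=\frac18\min\Big\{1,\frac{e^\gamma\kappa^{m-2}}{\sqrt{nT}}\Big\},\qquad r_{j-1}=r_j/\kappa,\qquad r_*=r_0\,1\{\gamma>0\}.
$$

Then $r_j\le e^\gamma\kappa^{j-1}/(8\sqrt{nT})$ for $0\le j<m$. In particular $r_*\le\eta$.

For $t$ in block $j$, let $I_t$ indicate that all treatments in that block up to and including stage $t$ are zero. Set

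$$X_t=r_{j-1}+(r_j-r_{j-1})I_t.$$

At the last stage of block $j\ge2$, let $\mu_t=A_1(X_t-r_{j-1})$. Let $\mu_T=A_1(X_T-r_*)$. At all other stages let $\mu_t=0$.

We claim that

$$
Q_t^o=\{\omega A_1(X_t-r_*)-A_t\}/2,\qquad t\ge2.\tag{D.2}
$$

This holds at $T$. If it holds at $t+1$, treatment 0 is optimal there, with gap at least $7/16$. That treatment gives $X_{t+1}=X_t$ within a block. It gives $X_{t+1}=r_{j-1}$ when $t$ ends block $j$, and then $\mu_t$ supplies the difference. So (D.2) holds at $t$. The same step at $t=1$ gives the form of $Q_1^o$ required in Lemma 3, with

$$\epsilon=r_{m-1}-r_*\ge r_{m-1}/2.$$

For $t\ge2$ use the features $A_t$ and $A_1X_t$. They are orthogonal because $A_1$ is an independent sign. By (D.2), a combination of them bounded by 1 approximates $Q_t^o$ within $r_*/2\le\eta$.

In block $j$ we have $EX_t^2\ge r_{j-1}^2$. When $A_t=0$, the left side of (D.1) is therefore at most $\kappa^2$. When $A_t=1$, we have $X_t=r_{j-1}$, and it is at most 3. Hence (A2) holds.

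Finally,

$$
n\sum_tE\mu_t^2\le\sum_{j=1}^{m-1}nr_j^2S^{-\ell_j}+nr_0^2\,1\{\gamma=0\}\le\frac m{64T}\le\frac1{64}.
$$

Lemma 3 applies. Lemma 1(ii) gives $e^\gamma\kappa^{m-2}\ge e^{G_\kappa(\gamma)}/(\kappa^2\sqrt S)$, which yields the stated bound. ∎

### D.3. Proof of Theorem 5

Put

$$
q=\frac{\kappa}{4\sqrt S}\ge1,\qquad k_0=\Big\lceil\frac{\gamma+\sqrt T}{\log T}\Big\rceil,\qquad L=\log(qk_0),\qquad G=\sqrt{\gamma^2+c^2T\log S\log\rho}.
$$

Then $L=(1+o(1))\log\rho$ and $G=o(T)$. Let

$$
m=\Big\lceil\frac{G-\gamma}L\Big\rceil,\qquad\epsilon=\frac18\min\Big\{1,\frac{e^G}{\sqrt n}\Big\},\qquad r_j=\epsilon e^{-jL},\qquad G_j=G-(j-1)L.
$$

For $1\le j\le m$ we have $G_j>\gamma$ and $64nr_{j-1}^2\le e^{2G_j}$. Also $r_m\le e^\gamma/(8\sqrt n)$.

**The blocks.** In this proof blocks are numbered forward from stage 2. A block *succeeds* if at least $k_0$ of its treatments equal 1.

Let $W$ be the waiting time for a treatment equal to 1. Then $P(W>i)=S^{-i}$, so $K_c=ES^{cW}<\infty$. By Markov's inequality, a block of length $\ell$ fails with probability at most $K_c^{k_0}S^{-c\ell}$. Choose

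$$\ell_j=\Big\lceil\frac{2G_j+\log m+k_0\log K_c}{c\log S}\Big\rceil.$$

Block $j$ then fails with probability at most $e^{-2G_j}/m$.

These blocks fit within the horizon. For $j\ge2$ we have $2G_jL\le G_{j-1}^2-G_j^2$, so

$$\sum_j2G_j\le2G+(G^2-\gamma^2)/L=(c^2+o(1))T\log S.$$

Moreover,

$$m\le1+\frac{G^2-\gamma^2}{LG}=1+O\Big(\frac T{\gamma+\sqrt T}\Big),$$

so $m(1+\log m+k_0)=o(T)$. Hence $\sum_j\ell_j\le(c+o(1))T\le T-1$ for large $T$. Extend the last block to stage $T$.

**The laws.** Let $X_1=\epsilon A_1$. For $t$ in block $j$, put $\beta_t=r_{j-1}/k_0$, and let $u_t$ be $X_{t-1}/\beta_t$ clipped to $[-2,2]$. Define

$$\psi_t=u_t+\sigma_t/q,\qquad X_t=X_{t-1}-A_t\beta_t\psi'_t.$$

Here $\psi_t'=\psi_t$, except that $\psi'_t=u_t$ in block $m$ when $\gamma>0$. Let $\mu_T=X_T$, and let $\mu_t=0$ for $t<T$.

If $A_t=0$, then $X_t=X_{t-1}$. If $A_t=1$, then

$$|X_t|\le(|X_{t-1}|-2\beta_t)_++\beta_t/q\le\max\{|X_{t-1}|-\beta_t,\ r_j\}.$$

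It follows that $|X_t|\le\epsilon$ always. It also follows that, if blocks $1,\dots,j$ succeed, then $|X_t|\le r_j$ from the end of block $j$ onward.

When $\gamma>0$, each treatment equal to 1 in block $m$ replaces $|X|$ by $(|X|-2\beta_t)_+$. In that case success of all blocks gives $X_T=0$. Splitting according to the first failed block,

$$
64nEX_T^2\le64nr_m^2\,1\{\gamma=0\}+\sum_{j=1}^me^{2G_j}\,\frac{e^{-2G_j}}m\le2.
$$

**The assumptions.** Since $\beta_t|\psi_t'|\le3/8$, backward induction gives

$$Q_t^o=\{\omega X_{t-1}-A_t(1+\omega\beta_t\psi_t')\}/2,\qquad t\ge2,$$

with treatment 0 optimal and gap at least $5/16$. It also gives $Q_1^o=A_1(O_1+\omega\epsilon)/2$.

With $\tilde A_t=A_t-EA_t$, we have $U_t^o=-\tilde A_t(1+\omega\beta_t\psi_t')/2$. Use the centered features $\tilde A_t$ and $\tilde A_t\psi_t$. Replacing $\psi'_t$ by $\psi_t$ gives an element of $\mathcal F_t$. It equals $U_t^o$ if $\gamma=0$, and is within $r_m/2\le\eta$ of it otherwise.

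Reversing $A_1$ and all the signs $\sigma_r$ reverses $\psi_t$. Thus $E\psi_t=0$, and the two features are orthogonal. Also $E\psi_t^2\ge q^{-2}$, $|\psi_t|\le3$ and $\tilde A_t^2\le S\,E\tilde A_t^2$. The left side of (D.1) is therefore at most $S(1+9q^2)\le\kappa^2$, so (A2) holds. Lemma 3 completes the proof. ∎

## References

Amortila, P., Jiang, N. and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Cheng, M., Chen, Z. and Wang, C. D. (2026). Deformed Q-learning for high-dimensional dynamic treatment regimes. arXiv:2611.00929.

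Du, A. Y., Yang, L. F. and Wang, R. (2024). Misspecified Q-learning with sparse linear function approximation: Tight bounds on approximation error. arXiv:2407.13622.

Hao, B., Duan, Y., Lattimore, T., Szepesvári, C. and Wang, M. (2021). Sparse feature selection makes batch reinforcement learning more sample efficient. In *ICML*.

Hu, Y., Kallus, N. and Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. In *COLT*.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C. and Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

Lim, H.-D. and Lee, D. (2025). Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941.

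Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. Ser. B* **65** 331–366.

Murphy, S. A. (2005). A generalization error for Q-learning. *J. Mach. Learn. Res.* **6** 1073–1097.

Oh, E. J., Qian, M. and Cheung, Y. K. (2022). Generalization error bounds of dynamic treatment regimes in penalized regression-based learning. *Ann. Statist.* **50** 2047–2071.

Precup, D., Sutton, R. S. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. In *ICML*.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* **39** 1180–1210.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer.

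Shi, C., Fan, A., Song, R. and Lu, W. (2018). High-dimensional A-learning for optimal dynamic treatment regimes. *Ann. Statist.* **46** 925–957.

Tkachuk, V., Weisz, G. and Szepesvári, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. In *NeurIPS*.

Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? In *ICLR*.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. In *ICML*.

Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. In *NeurIPS*.

Zhao, Y.-Q., Zeng, D., Laber, E. B. and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Amer. Statist. Assoc.* **110** 583–598.

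Zheng, Z. (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
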